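# Concave One-Sector Growth with Ergodic Shocks: Tightness Implies Global Stability for All but Countably Many Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the concave one-sector optimal growth model, with finite values, when productivity follows an arbitrary stationary ergodic process. Utility and shocks may be unbounded, and no density, mixing condition, or monotonicity in the shock is assumed. For all but countably many discount factors, there is at most one invariant distribution, and the economy is globally stable if and only if it is tight, meaning that no probability mass escapes to zero or infinity. If marginal utility is locally Lipschitz, convergence is almost sure and exponential at almost every discount factor at which the economy is tight. We prove tightness under a growth and integrability condition on technology together with Kamihigashi's logarithmic condition at zero. Exceptional discount factors do occur. With output $A(z)x^\alpha$ and constant relative risk aversion $\gamma$, stability holds for every admissible shock process with $E|\ln A|<\infty$ if and only if $\gamma\le(1-\alpha\sqrt\beta)^2/[\alpha(1-\sqrt\beta)^2]$. Above this threshold, some finite, irreducible, aperiodic Markov chain produces at least three invariant distributions.

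*JEL Classification:* C61; C62; E32; O41

*Keywords:* Stochastic growth; Correlated shocks; Invariant distribution; Global stability; Turnpike theorem

## 1 Introduction

Brock and Mirman (1972) proved that a concave one-sector economy with bounded i.i.d. shocks forgets its initial condition. Stachurski (2002), Nishimura and Stachurski (2005), and Zhang (2007) allowed unbounded shocks, and Kamihigashi (2007) gave a unified treatment that also covers unbounded utility. In applications, however, productivity is serially correlated. Kamihigashi (2007, Section 5) left existence and stability for that case open, pointing to the failure of monotonicity in the state variables as the obstacle.

The available results for correlated shocks need additional structure. Donaldson and Mehra (1983) and Hopenhayn and Prescott (1992) work with bounded shocks, and the monotone approach requires investment to increase with the shock. Foss et al. (2018) remove this requirement for finite Markov chains and a compact state space by verifying a splitting condition. Marimon (1989) allows general stationary shocks and many sectors, but takes the discount factor close to one. The sharp criteria of Kamihigashi and Stachurski (2026) and Kamihigashi et al. (2026) apply to order-preserving kernels, and reduce stability to a contractivity or mixing property that must still be verified in the model.

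This paper shows that, outside a countable set of discount factors, ergodicity is the only condition needed on the dependence of the shocks. Fix any concave economy satisfying the basic assumptions of Section 2. Our main theorem states that, for all but countably many discount factors, global stability is equivalent to tightness of output. If marginal utility is locally Lipschitz, then at almost every discount factor with tight output, optimal paths approach the stationary path exponentially fast with probability one.

The proof compares economies that differ in patience and face the same shocks. As long as both are tight, the Euler equation forces the more patient one to overtake the other, whatever their initial stocks. The long-run behavior at a given discount factor is therefore trapped between the behavior at slightly smaller and slightly larger ones. Initial conditions can matter only where a monotone function of the discount factor jumps. The comparison of Euler equations is in the spirit of Becker (1980) and Sandroni (2000). Deducing uniqueness from continuity in a monotone parameter is familiar in statistical mechanics (Lebowitz and Martin-Löf, 1972). To our knowledge, this route to stability has not been used in growth theory.

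Two sets of results complement the main theorem. First, under a growth and integrability condition on technology, Kamihigashi's (2007) condition at zero gives tightness and an invariant distribution for every ergodic shock process. We also give a condition under which there are no exceptional discount factors; it covers Cobb–Douglas technology with lognormal autoregressive productivity. Second, we show that the exceptions cannot be removed in general, even with strictly concave technology and a finite Markov chain. For the isoelastic Cobb–Douglas economy with full depreciation, we find exactly the parameters at which they can occur.

Section 2 sets up the model. Section 3 treats existence, Section 4 stability, and Section 5 the exceptions. Section 6 lists open questions. Proofs are in the appendices.

## 2 The Model

Given $y_0=y>0$ and $z_0=z$, the planner solves

$$\max\ E_z\sum_{t=0}^\infty\beta^tu(c_t)\tag{2.1}$$

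$$\text{s.t.}\quad c_t+k_{t+1}=y_t,\quad c_t,k_{t+1}\ge0,\quad y_{t+1}=f(k_{t+1},z_{t+1}).\tag{2.2}$$

A process is *feasible* if it satisfies (2.2) and is adapted to the shocks. Throughout, "increasing" and "decreasing" are meant weakly, and $x_+$ and $x_-$ are the positive and negative parts of $x$.

**Assumption 2.1.** The function $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing, and strictly concave. It is $C^1$ on $\mathbb R_{++}$, and $u'(0+)=\infty$.

**Assumption 2.2.** $Z$ is a standard Borel space and $f:\mathbb R_+\times Z\to\mathbb R_+$ is Borel. Each $f(\cdot,z)$ is continuous and concave, vanishes at zero, and is $C^1$ on $\mathbb R_{++}$ with $f_1>0$.

**Assumption 2.3.** $\{z_t\}_{t\in\mathbb Z}$ is a stationary ergodic Markov process on $Z$, with kernel $\Pi$ and marginal distribution $\pi$.

We write $P$ and $E$ for the stationary law, and $P_z$ and $E_z$ for the chain started at $z_0=z$. Ergodicity means only that shift-invariant events are trivial. The Markov property is no restriction, since $z_t$ may be the entire history of any stationary ergodic process.

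Define pure accumulation by $\bar c_0(y)=y$ and $\bar c_{t+1}(y)=f(\bar c_t(y),z_{t+1})$.

**Assumption 2.4.** There is $\bar\beta\in(0,1)$ such that, for all $y>0$ and $z\in Z$, we have $E_z\sum_t\bar\beta^tu(\bar c_t(y))_+<\infty$, and some feasible process has $E_z\sum_t\bar\beta^tu(c_t)_-<\infty$.

These are the finiteness conditions of Kamihigashi (2007). We fix $u$, $f$, and the shocks, and let $\beta$ range over $(0,\bar\beta]$. Let $v^\beta(y,z)$ be the value of (2.1).

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold and $\beta\in(0,\bar\beta]$. The optimal process is unique and is generated by a Borel policy $k_{t+1}=k_\beta(y_t,z_t)\in(0,y_t)$. Put $c_\beta(y,z)=y-k_\beta(y,z)$.*

*(i) $k_\beta$ and $c_\beta$ are continuous and increasing in $y$, the former strictly, and $v_1^\beta=u'(c_\beta)$.*

*(ii) The Euler equation holds:*

$$u'(c_\beta(y,z))=\beta q_\beta(k_\beta(y,z),z),\qquad q_\beta(x,z)\equiv E_z\big[u'(c_\beta(f(x,z_1),z_1))f_1(x,z_1)\big].\tag{2.3}$$

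*(iii) $k_\beta(y,z)$ is increasing in $\beta$.*

The proof is in Appendix A. Parts (i) and (ii) adapt Kamihigashi (2007, Theorem 2.1), and results like (iii) go back at least to Danthine and Donaldson (1981). The theorem implies that $q_\beta(x,z)$ is decreasing in $x$ and increasing in $\beta$.

## 3 Existence of an Invariant Distribution

Optimal output follows

$$y_{t+1}=f(k_\beta(y_t,z_t),z_{t+1}).\tag{3.1}$$

For $s\le t$, let $\Phi^\beta_{s,t}(y)$ be the solution at date $t$ when $y_s=y$. It is continuous and increasing in $y$, and increasing in $\beta$. We drop $\beta$ when it is fixed.

An *invariant distribution* is a probability on $\mathbb R_{++}\times Z$ that has second marginal $\pi$ and is invariant for the Markov process $(y_t,z_t)$. A *stationary optimal process* is a strictly positive solution of (3.1) of the form $Y_t=Y(z_t,z_{t-1},\dots)$. For any such process, the law of $(Y_0,z_0)$ is an invariant distribution.

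A process $\{y_t\}$ is *tight* if $\sup_{t\ge0}P(y_t\notin[1/N,N])\to0$ as $N\to\infty$. The economy is *tight at $\beta$* if $\{\Phi^\beta_{0,t}(y)\}$ is tight for every $y>0$. Let

$$B=\{\beta\in(0,\bar\beta]:\text{the economy is tight at }\beta\}.$$

Since $\Phi^\beta$ is increasing in $\beta$, the set $B$ is an interval, possibly empty.

To bound output from above, consider an economy that never consumes and receives one extra unit each period:

$$K_t=1+f(K_{t-1},z_t).\tag{3.2}$$

Let $K_t\in[1,\infty]$ be the increasing limit, as $n\to\infty$, of the solution started from zero at date $t-n$. It depends only on technology and shocks.

**Assumption 3.1.** $K_0<\infty$ almost surely, and $E[\ln f_1(K_0,z_1)]_-<\infty$.

The first part holds if $E[\ln f(\hat x,z_0)]_+<\infty$ and $E\ln f_1(\hat x,z_0)<0$ for some $\hat x>0$. Indeed, concavity and the ergodic theorem then give

$$K_0\le\sum_{n\ge0}\big(1+f(\hat x,z_{-n})\big)\prod_{i=0}^{n-1}f_1(\hat x,z_{-i})<\infty.$$

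The second part is automatic when $f_1$ is bounded away from zero, as under partial depreciation.

At zero we use the condition of Kamihigashi (2007, Assumption 3.5):

$$\lim_{x\downarrow0}E\ln[\beta f_1(x,z_0)]>0.\tag{3.3}$$

Under Assumption 3.1, the expectation is well defined for $x\le1$.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold. At every $\beta\in(0,\bar\beta]$ satisfying (3.3), the economy is tight and has a stationary optimal process, hence an invariant distribution.*

The proof is in Appendix B. As in Nishimura and Stachurski (2005), marginal utility controls the process near zero. We replace their one-step drift inequality by an estimate over whole spells of low consumption, so that only the marginal law of the shock enters (3.3). For i.i.d. shocks, Mitra and Roy (2023) give conditions that depend on risk aversion.

As an example, let

$$f(x,z)=A(z)x^\alpha+(1-\delta)x,\qquad\alpha\in(0,1),\quad\delta\in(0,1],\quad E|\ln A(z_0)|<\infty.\tag{3.4}$$

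Then (3.3) holds for every $\beta$, and Assumption 3.1 holds by the remarks above. When $\delta=1$, its second part follows from $\ln K_t\le\ln(1+A(z_t))+\alpha\ln K_{t-1}$, which gives $E\ln K_0<\infty$.

## 4 Global Stability

Let $h(y)=y/(1+y)$ and $d(y,y')=|h(y)-h(y')|$. The economy is *globally stable at $\beta$* if there is a stationary optimal process $\{Y^\beta_t\}$ such that

$$\forall y>0,\qquad d(\Phi^\beta_{0,t}(y),Y_t^\beta)\to0\quad\text{in probability}.\tag{4.1}$$

Since the law of $Y_t^\beta$ does not depend on $t$, this is the same as $\Phi^\beta_{0,t}(y)/Y^\beta_t\to1$ in probability. In particular, stability implies tightness.

The first lemma gives a criterion for (4.1), and shows that (4.1) implies stability in the usual distributional sense.

**Lemma 4.1.** *Let Assumptions 2.1–2.4 hold. The economy is globally stable at $\beta$ if and only if $\beta\in B$ and*

$$\forall\,0<a<b,\qquad\liminf_{n\to\infty}E\,d(\Phi_{0,n}(a),\Phi_{0,n}(b))=0.\tag{4.2}$$

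*In that case the law $\mu^*$ of $(Y_0,z_0)$ is the unique invariant distribution. Moreover, from any initial output,*

$$Eg(y_t,z_t)\to\int g\,d\mu^*\tag{4.3}$$

*for every bounded Borel $g$ that is continuous in $y$. The same holds with $E_z$ in place of $E$ whenever $\Pi^t(z,\cdot)\to\pi$ in total variation.*

This is a pathwise counterpart of Kamihigashi and Stachurski (2026, Theorem 3.1), proved by backward iteration as in Loynes (1962). The difficulty is to verify (4.2), and the next lemma is the key.

**Lemma 4.2.** *Let Assumptions 2.1–2.4 hold and $\beta<\beta'\le\bar\beta$. Let $\{y_t\}$ and $\{y'_t\}$ solve (3.1) for $\beta$ and $\beta'$ with the same shocks. Suppose $(y_0,y_0')\in\mathbb R_{++}^2$ is conditionally independent of $z_1,z_2,\dots$ given $z_0$. If both processes are tight, then almost surely $y'_t\ge y_t$ for all large $t$.*

Our main result follows.

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold.*

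*(i) For all but countably many $\beta\in(0,\bar\beta]$, there is at most one invariant distribution, and the economy is globally stable at $\beta$ if and only if it is tight at $\beta$.*

*(ii) Suppose also that $u'$ is locally Lipschitz on $\mathbb R_{++}$. For Lebesgue almost every $\beta\in B$, there is a constant $\rho\in(0,1)$ such that*

$$\forall y>0,\qquad\rho^{-t}\,d(\Phi^\beta_{0,t}(y),Y^\beta_t)\to0\quad\text{almost surely}.\tag{4.4}$$

The lemmas and the theorem are proved in Appendix C. Together with Theorem 3.1, they give a statement in terms of primitives.

**Corollary 4.1.** *Under Assumptions 2.1–2.4 and 3.1, the economy is globally stable at all but countably many $\beta\in(0,\bar\beta]$ satisfying (3.3). If $u'$ is locally Lipschitz, (4.4) holds at almost every such $\beta$.*

The proof also describes the exceptions. If stability fails at an interior point $\beta$ of $B$, then long-run output jumps there:

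$$\sup_{\theta<\beta}Eh(Y_0^\theta)<\inf_{\theta>\beta}Eh(Y_0^\theta),$$

where $\theta$ ranges over the discount factors at which the economy is stable.

There are no exceptions if the current shock guarantees no positive level of output. To state this, let $\bar Y_t$ be the decreasing limit, as $n\to\infty$, of date-$t$ output under pure accumulation from $K_{t-n}$ at date $t-n$. Thus $\bar Y_t$ is the maximal sustainable output.

**Assumption 4.1.** For every $a>0$, $P(\bar Y_0<a\mid z_0)>0$ almost surely.

**Theorem 4.2.** *Under Assumptions 2.1–2.4, 3.1, and 4.1, the economy is globally stable at every $\beta\in(0,\bar\beta]$ satisfying (3.3).*

**Corollary 4.2.** *Let $f$ be given by (3.4), where $\ln A_t$ is a stable Gaussian autoregression of order $n$ with nondegenerate innovations and $z_t=(A_t,\dots,A_{t-n+1})$. Let $u$ satisfy Assumption 2.1, with $u(c)\ge-Cc^{-\sigma}$ near zero for some $C,\sigma>0$. Then the economy is globally stable at every $\beta\in(0,1)$, and (4.3) holds from every initial state $(y,z)$.*

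Both results are proved in Appendix C.

## 5 Exceptional Discount Factors

The word "countably" in Theorem 4.1 cannot be improved. Given any sequence $\{\beta_i\}_{i\ge1}$ in $(0,1)$, consider the deterministic economy in which $f'$ is the generalized inverse of the strictly decreasing function

$$R\mapsto R^{-2}\Big(1+\sum_i2^{-i}\,1\{R<1/\beta_i\}\Big).$$

Then $f'$ is continuous, decreasing, and at most $(2/x)^{1/2}$. It equals $1/\beta_i$ on an interval, and every point of that interval is an optimal steady state at $\beta_i$.

One might expect strict concavity to eliminate the exceptions, as it does in the deterministic model. It does not. Let

$$u'(c)=c^{-\gamma},\qquad f(x,z)=A(z)x^\alpha,\qquad\gamma>0,\quad\alpha\in(0,1),\tag{5.1}$$

and define

$$\gamma^*(\alpha,\beta)=\frac{(1-\alpha\sqrt\beta)^2}{\alpha(1-\sqrt\beta)^2}>\frac1\alpha.$$

**Theorem 5.1.** *Assume (5.1), and let $\beta\in(0,1)$.*

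*(i) If $\gamma\le\gamma^*(\alpha,\beta)$, the economy is globally stable at $\beta$ for every shock process satisfying Assumption 2.3, Assumption 2.4 with $\bar\beta=\beta$, and $E|\ln A(z_0)|<\infty$.*

*(ii) If $\gamma>\gamma^*(\alpha,\beta)$, there are a finite, irreducible, aperiodic Markov chain and a function $A>0$ for which the economy has at least three mutually singular invariant distributions.*

The proof is in Appendix D. In (ii), the economy is usually in a normal state and occasionally passes through an episode in which capital is very valuable. The prospect of this episode acts like the wealth effect of Kurz (1968). It makes one stationary optimal path repelling, and economies starting on opposite sides of that path have different long-run distributions. The chain is tailored to $\beta$, as Theorem 4.1 shows it must be.

## 6 Concluding Remarks

In the concave one-sector model with finite values, ergodicity of the shocks and tightness of output yield global stability outside a countable set of discount factors, and this qualification is necessary.

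Several questions remain. We identify the exceptional set only in the special cases above, and we do not know the analogue of $\gamma^*$ under partial depreciation. The rate in (4.4) is pathwise and comes with no explicit value of $\rho$. Finally, our argument uses the monotonicity of investment in output, so it does not address the multi-sector question also raised by Kamihigashi (2007).

## Appendix A Proof of Theorem 2.1

Normalize $u(1)=0$ and let

$$w_0(y,z)=E_z\sum_t\bar\beta^tu(1+\bar c_t(y)).$$

Since $0\le u(1+c)\le u(c)_++u(2)$, the function $w_0$ is finite. It is Borel, and it is concave, increasing, and continuous in $y$. Define

$$b_n(x,z)=E_zw_n(f(x,z_1),z_1),\qquad w_{n+1}(y,z)=\max_{0\le x\le y}\{u(y-x)+\beta b_n(x,z)\}.\tag{A.1}$$

We have $w_0(y,z)=u(1+y)+\bar\beta b_0(y,z)\ge w_1(y,z)$, so $w_n$ decreases to a limit $w$. By induction, $w_n$ and $b_n$ are Borel, and are concave, increasing, and continuous as functions from $\mathbb R_+$ to $[-\infty,\infty)$. Continuity at zero follows from monotone convergence. Finiteness on $\mathbb R_{++}$ follows from Assumption 2.4 and the inequalities

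$$w_n(y,z)\ge E_z\sum_{t<n}\beta^tu(c_t),\qquad w_{n+1}(y,z)\le u(y)+\beta b_n(y,z).\tag{A.2}$$

The first of these holds for every feasible process, by iterating (A.1) and using $w_0\ge0$.

Thus $w\ge v^\beta>-\infty$ for $y>0$. Decreasing limits of upper semicontinuous functions commute with maximization over a compact set. Hence $w$ solves the Bellman equation, with continuation value $b(x,z)=E_zw(f(x,z_1),z_1)$ finite for $x>0$. Its maximizer $k_\beta(y,z)$ is unique by strict concavity, and Borel by the measurable maximum theorem. Along the process that it generates,

$$w(y,z)\le E_z\sum_{t<n}\beta^tu(c_t)+\bar\beta^nE_zw_0(\bar c_n(y),z_n).$$

The last term is the tail of a convergent series. So $w=v^\beta$ and this process is optimal. It is the only optimal process because the feasible consumption set is convex under free disposal and $u$ is strictly increasing and strictly concave.

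Since $b(\cdot,z)$ has finite one-sided derivatives on $\mathbb R_{++}$ and $u'(0+)=\infty$, we have $c_\beta>0$. The envelope argument of Benveniste and Scheinkman (1979) then gives $v_1^\beta=u'(c_\beta)$. Monotone convergence of left and right difference quotients gives $\partial b/\partial x=q_\beta$. Also,

$$q_\beta(x,z)\ge E_z[u'(f(x,z_1))f_1(x,z_1)]\uparrow\infty\quad\text{as }x\downarrow0.$$

Hence $k_\beta>0$, and (2.3) is the first-order condition. As $u'$ is strictly decreasing and $\partial b/\partial x$ is decreasing, (2.3) shows that $k_\beta$ is strictly increasing in $y$ and that $c_\beta$ is increasing. Their sum is $y$, so both are continuous.

For (iii), let $\beta<\beta'\le\bar\beta$, and run both iterations from $w_0$. Suppose $w_n^{\beta'}-w_n^\beta$ is increasing in $y>0$, as it is for $n=0$. Then

$$\beta'b_n^{\beta'}-\beta b_n^\beta=\beta'(b_n^{\beta'}-b_n^\beta)+(\beta'-\beta)b_n^\beta$$

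is increasing in $x$, so the maximizer in (A.1) is weakly larger for $\beta'$. By the envelope argument, $w_{n+1}^{\beta'}$ has a weakly larger derivative than $w_{n+1}^\beta$. This completes the induction. In the limit, $v^{\beta'}-v^\beta$ is increasing, so $u'(c_{\beta'})\ge u'(c_\beta)$. ∎

## Appendix B Proof of Theorem 3.1

Fix $y>0$. Let $\{c_t,k_{t+1},y_t\}$ be the optimal process from $y$, and put $R_t=f_1(k_t,z_t)$.

**Lemma B.1.** *There is an almost surely finite date $\tau$ such that $y_t\le K_t$ for all $t\ge\tau$.*

*Proof.* Let $\theta_t=\max\{1,y_t/K_t\}$. By concavity,

$$y_{t+1}\le f(\theta_tK_t,z_{t+1})\le\theta_t(K_{t+1}-1).$$

Thus $\theta_{t+1}\le\max\{1,\theta_t(1-1/K_{t+1})\}$. The ergodic theorem gives $\sum_t1/K_t=\infty$, so $\theta_t$ reaches one and stays there. ∎

**Lemma B.2.** *There are constants $\underline c,\epsilon>0$ and a finite stationary process $\{W_t\}$ with the following property. If $\tau\le s<t$ and $c_i\le\underline c$ for all $i$ with $s<i<t$, then*

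$$\sum_{i=s+1}^t\ln(\beta R_i)\ge\epsilon(t-s)-W_t.$$

*Proof.* Let $\kappa(z)=\sup\{x>0:c_\beta(x,z)\le\underline c\}$, and define

$$a_t=\min\Big\{\ln\big[\beta f_1(\min\{\kappa(z_{t-1}),K_{t-1}\},z_t)\big],\ 1/\underline c\Big\},$$

$$\underline a_t=\min\big\{\ln[\beta f_1(K_{t-1},z_t)],\ 0\big\}.$$

Both processes are stationary, and integrable by Assumption 3.1. As $\underline c\downarrow0$, we have $\kappa(z)\downarrow0$ and $a_t\uparrow\ln[\beta f_1(0+,z_t)]$. By (3.3) and monotone convergence, we can fix $\underline c$ so that $2\epsilon\equiv Ea_0>0$. Put

$$W_t=\sup_{-\infty<s<t}\Big\{\epsilon(t-s)-\underline a_{s+1}-\sum_{i=s+2}^ta_i\Big\}.$$

This is finite by the ergodic theorem. Under the hypothesis of the lemma, $k_{s+1}\le K_s$, and $k_i\le\min\{\kappa(z_{i-1}),K_{i-1}\}$ for $s+2\le i\le t$. Hence $\ln(\beta R_{s+1})\ge\underline a_{s+1}$ and $\ln(\beta R_i)\ge a_i$ for those $i$. ∎

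We now prove the theorem. By (2.3), for $0\le s<t$ the variable

$$M_{s,t}=\frac{u'(c_t)}{u'(c_s)}\prod_{i=s+1}^t\beta R_i$$

has mean one. Fix $T$ and let $t>T$. On $\{\tau\le T\}$, apply Lemma B.2 with $s$ the last date in $[T,t-1]$ at which $c_s>\underline c$, or with $s=T$ if there is none. This gives

$$u'(c_t)\le\max\{u'(\underline c),u'(c_T)\}\;e^{W_t}\sum_{j=0}^{t-1}e^{-\epsilon(t-j)}M_{j,t}.$$

The law of $W_t$ does not depend on $t$, and the sum has mean at most $1/(e^\epsilon-1)$. Since $P(\tau>T)\to0$ as $T\to\infty$, the sequence $u'(c_t)$ is bounded in probability. Thus $y_t\ge c_t$ is bounded away from zero in probability. Lemma B.1 supplies the upper bound, so the economy is tight.

Finally, $\Phi_{t-1,t}(K_{t-1})\le K_t$, so the limit

$$Y_t=\lim_{n\to\infty}\Phi_{t-n,t}(K_{t-n})\tag{B.1}$$

exists as a decreasing limit. It is strictly positive, because $\Phi_{t-n,t}(K_{t-n})\ge\Phi_{t-n,t}(1)$ and the latter sequence is tight. By continuity, $\{Y_t\}$ is a stationary optimal process. ∎

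## Appendix C Proofs of Section 4 Results

### C.1 Proof of Lemma 4.1

Necessity is immediate. For sufficiency, fix $y,y',\epsilon>0$. Choose $[a,b]$ so that, for every $t$, each of $\Phi_{0,t}(y)$ and $\Phi_{0,t}(y')$ lies in $[a,b]$ with probability at least $1-\epsilon$. Choose $n$ so that the expectation in (4.2) is at most $\epsilon$. By stationarity and monotonicity of $\Phi_{-n,0}$,

$$E\,d(\Phi_{-i,0}(y),\Phi_{-j,0}(y'))\le3\epsilon\qquad\text{for all }i,j\ge n.$$

So $h(\Phi_{-i,0}(y))$ converges in $L^1$ to a limit that does not depend on $y$. By tightness, the limit is $h(Y_0)$ for some $Y_0\in\mathbb R_{++}$ that is a function of $z_0,z_{-1},\dots$. Define $Y_t$ by shifting time. By continuity, $\{Y_t\}$ solves (3.1). The pair $(\Phi_{0,t}(y),Y_t)$ has the same law as $(\Phi_{-t,0}(y),Y_0)$, so (4.1) holds.

By monotonicity, (4.1) extends to any random initial output in $\mathbb R_{++}$. Since $(Y_t,z_t)$ always has law $\mu^*$, (4.3) follows. Starting from an invariant distribution shows that it must equal $\mu^*$.

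For the last claim, take $s$ large. The chain from $z$ can be coupled with the stationary chain so that, with probability near one, they agree from date $s$ on. Now apply the preceding paragraph from date $s$. ∎

### C.2 Proof of Lemma 4.2

For $y,y'>0$ and $z\in Z$, let

$$\chi(y,y',z)=P_z\big(\Phi^{\beta'}_{0,t}(y')\ge\Phi^\beta_{0,t}(y)\text{ for some }t\ge0\big).$$

This function is decreasing in $y$ and increasing in $y'$.

We first show that $\chi>0$ everywhere. Suppose $\chi(y,y',z)=0$, and mark the $\beta'$-optimal process by primes. Then $P_z$-almost surely $y'_t<y_t$ for all $t$. Hence $k'_t<k_t$ and $f_1(k'_t,z_t)\ge f_1(k_t,z_t)$ for $t\ge1$. By Theorem 2.1,

$$c'_t=c_{\beta'}(y'_t,z_t)\le c_\beta(y'_t,z_t)\le c_t.$$

Iterating the two Euler equations gives

$$u'(c'_0)=(\beta')^tE_z\Big[u'(c'_t)\prod_{i=1}^tf_1(k'_i,z_i)\Big]\ge(\beta')^tE_z\Big[u'(c_t)\prod_{i=1}^tf_1(k_i,z_i)\Big]=\Big(\frac{\beta'}{\beta}\Big)^tu'(c_0).$$

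This is impossible for large $t$.

Now take the processes in the lemma, and let $O$ be the event that $y'_t\ge y_t$ for some $t$. Once this inequality holds, it holds forever. By the Markov property and Lévy's zero-one law,

$$\chi(y_t,y'_t,z_t)=P(O\mid y_0,y'_0,z_0,\dots,z_t)\to1_O\quad\text{almost surely}.$$

Therefore, for all $N,\epsilon>0$,

$$\begin{aligned}P(O^c)&\le\liminf_tP\big(\chi(y_t,y'_t,z_t)<\epsilon\big)\\&\le\sup_tP(y_t>N)+\sup_tP(y'_t<1/N)+\pi\{z:\chi(N,1/N,z)<\epsilon\}.\end{aligned}$$

Let $\epsilon\downarrow0$ and then $N\to\infty$. ∎

### C.3 Proof of Theorem 4.1(i)

*Uniqueness.* Let $\mu$ and $\mu'$ be invariant distributions at $\beta$ and $\beta'>\beta$. Given $z_0$, draw $y_0$ and $y_0'$ from their conditional laws, independently of future shocks. Both output processes have constant marginal laws and so are tight. Lemma 4.2 gives $P(y'_t\ge y_t)\to1$. Hence $\mu(S)\le\mu'(S)$ for every set $S=(a,\infty)\times F$ with $F\subset Z$ Borel.

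Fix such an $S$. To each $\beta$ with an invariant distribution, associate the open interval $(\inf\mu(S),\sup\mu(S))$, where $\mu$ ranges over the invariant distributions at $\beta$. These intervals are disjoint, so only countably many are nonempty. Countably many sets $S$ determine a measure. Thus there is at most one invariant distribution for all but countably many $\beta$.

*Stability.* Let $B^\circ$ be the interior of $B$; we may assume it is nonempty. The functions $m_n(\theta)=Eh(\Phi^\theta_{0,n}(1))$ are increasing and take values in $[0,1]$. By Helly's theorem, a subsequence converges pointwise on $B^\circ$ to an increasing function $m$. Let $\mathcal C$ be the set of its continuity points, so that $B\setminus\mathcal C$ is countable.

Take $\beta\in\mathcal C$, points $\theta<\beta<\theta'$ in $B^\circ$, and $0<a<b$. By Lemma 4.2, almost surely, for all large $n$,

$$\Phi^\theta_{0,n}(1)\le\Phi^\beta_{0,n}(a)\le\Phi^\beta_{0,n}(b)\le\Phi^{\theta'}_{0,n}(1).$$

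So the lower limit in (4.2) is at most $m(\theta')-m(\theta)$, which can be made arbitrarily small. By Lemma 4.1, the economy is globally stable at $\beta$. Note also that $m(\theta)=Eh(Y_0^\theta)$ at every $\theta\in B^\circ$ where the economy is stable. ∎

### C.4 Proof of Theorem 4.1(ii)

**Lemma C.1.** *Suppose $\theta<\theta'$ and $k_\theta(y,z)>k_{\theta'}(y',z)$. If $\ln u'$ has Lipschitz constant $L$ on an interval containing $c_\theta(y,z)$ and $c_{\theta'}(y',z)$, then $\ln(\theta'/\theta)\le L(y-y')$.*

*Proof.* Denote the two choices by $(c,k)$ and $(c',k')$. Then

$$u'(c')=\theta'q_{\theta'}(k',z)\ge\theta'q_\theta(k,z)=(\theta'/\theta)u'(c).$$

Hence $c>c'$ and $\ln(\theta'/\theta)\le L(c-c')\le L(y-y')$. ∎

*Step 1: the choice of $\beta$.* For $\theta<\theta'$ in $\mathcal C$ we have $Y_0^\theta\le Y_0^{\theta'}$ almost surely, since $Y_0^\theta$ is the limit in probability of $\Phi^\theta_{-n,0}(1)$. Take a countable dense set $\mathcal D\subset\mathcal C$, and put

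$$\hat Y(\theta)=\sup\{Y_0^{\theta'}:\theta'\in\mathcal D,\ \theta'<\theta\}.$$

Almost surely, $\hat Y$ is finite and increasing on $B^\circ$. For $\theta\in\mathcal C$ we have $\hat Y(\theta)\le Y_0^\theta$ and $Eh(\hat Y(\theta))=m(\theta)$, so $\hat Y(\theta)=Y_0^\theta$ almost surely.

By Lebesgue's theorem on monotone functions and Fubini's theorem, almost every $\beta\in B^\circ$ has the following properties:

(a) $m$ has a finite derivative at $\beta$.

(b) Almost surely, $\hat Y$ has a finite derivative $\hat Y'(\beta)$.

(c) For rational $r\in(0,1)$ and $j\in\mathbb N$, each of $\beta\pm r^j$ belongs to $\mathcal C$ if it belongs to $B^\circ$.

Property (c) excludes only countably many points. Fix such a $\beta$, and fix $\underline\theta<\beta<\bar\theta$ in $\mathcal C$. Let $L$ be the random Lipschitz constant of $\ln u'$ on $[c_{\bar\theta}(Y_0^{\underline\theta},z_0),\,Y_0^{\bar\theta}]$. Choose a rational $r<1$ so close to one that the event

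$$H=\{L\hat Y'(\beta)(1-r)<r/\beta\}$$

has positive probability.

*Step 2: shrinking intervals.* For $j$ so large that $\beta\pm r^j\in[\underline\theta,\bar\theta]$, let

$$I_t^j=\big[Y_t^{\beta-r^j},\,Y_t^{\beta+r^j}\big].$$

These intervals decrease in $j$ and contain $Y_t^\beta$. By monotonicity, $\Phi^\beta_{t,t+1}(I_t^j)\subset I^j_{t+1}$.

Let $G_j$ be the event that $\Phi^\beta_{0,1}(I_0^j)\subset I_1^{j+1}$. If this inclusion fails at the upper endpoint, then

$$k_\beta\big(Y_0^{\beta+r^j},z_0\big)>k_{\beta+r^{j+1}}\big(Y_0^{\beta+r^{j+1}},z_0\big),$$

and Lemma C.1 gives

$$\ln\frac{\beta+r^{j+1}}{\beta}\le L\big[\hat Y(\beta+r^j)-\hat Y(\beta+r^{j+1})\big].$$

If it fails at the lower endpoint, the same lemma gives

$$\ln\frac{\beta}{\beta-r^{j+1}}\le L\big[\hat Y(\beta-r^{j+1})-\hat Y(\beta-r^j)\big].$$

Suppose either inequality holds for infinitely many $j$. Dividing by $r^j$ and passing to the limit yields $r/\beta\le L\hat Y'(\beta)(1-r)$. So on $H$, almost surely, $G_j$ holds for all large $j$. Consequently there is $J$ such that $G=\bigcap_{j\ge J}G_j$ has probability $p>0$.

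*Step 3: the rate.* By Lemma 4.2, $y_t=\Phi^\beta_{0,t}(y)$ eventually enters $I_t^J$. After that, it moves from level $j$ to level $j+1$ at every date at which the time shift of $G$ occurs. These dates have frequency $p$ by the ergodic theorem. Hence, almost surely, $y_t\in I_t^{j(t)}$ for all large $t$, where $j(t)=\max\{J,\lfloor pt/2\rfloor\}$.

Let $\ell_t$ be the $d$-length of $I_t^{j(t)}$. By (a),

$$E\ell_t=m(\beta+r^{j(t)})-m(\beta-r^{j(t)})=O(r^{pt/2}).$$

For $\rho\in(r^{p/2},1)$, the series $\sum_t\rho^{-t}\ell_t$ has finite mean, so $\rho^{-t}\ell_t\to0$ almost surely. This proves (4.4). ∎

### C.5 Proofs of Theorem 4.2 and Corollary 4.2

The economy is tight by Theorem 3.1. Let $Y_t\le\bar Y_t$ be given by (B.1), and let $0<a<b$. By Lemma B.1, for each $n$, almost surely $\Phi_{0,t}(b)\le\Phi_{t-n,t}(K_{t-n})$ for all large $t$. Taking expectations and then letting $n\to\infty$ gives

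$$\limsup_tEh(\Phi_{0,t}(b))\le Eh(Y_0).\tag{C.1}$$

Let $F$ be the event that $\liminf_TT^{-1}\sum_{t<T}h(\Phi_{0,t}(a))<Eh(Y_0)$. Monotonicity and the ergodic theorem imply $P(F\cap\{Y_0<a\})=0$. By the Markov property, this probability equals

$$E\big[P(F\mid z_0)\,P(Y_0<a\mid z_0)\big].$$

Assumption 4.1 therefore gives $P(F)=0$. By Fatou's lemma, $\limsup_tEh(\Phi_{0,t}(a))\ge Eh(Y_0)$. Together with (C.1), this yields (4.2) and proves the theorem.

For the corollary, we first check Assumption 2.4 for every $\bar\beta<1$. Young's inequality gives $Ax^\alpha\le\delta x+C'A^{1/(1-\alpha)}$ for a constant $C'$, so $E_z\bar c_t(y)$ grows at most linearly. Saving half of output gives $\ln y_{t+1}\ge\ln A_{t+1}+\alpha\ln(y_t/2)$. Under that policy, $\ln y_t$ dominates a Gaussian variable with bounded mean and variance, so $E_zc_t^{-\sigma}$ is bounded. Assumption 2.4 follows.

Given any past, an arbitrarily long run of arbitrarily small values of $A_t$ has positive probability. Hence $P(\bar Y_{-n}<a)>0$ for all $a>0$. Given the shocks up to date $-n$, the vector $z_0$ has a strictly positive density. So the joint law of $(\bar Y_{-n},z_0)$ is equivalent to the product of its marginals. For fixed $z_0$, the value $\bar Y_0$ is a continuous function of $\bar Y_{-n}$ that vanishes at zero. This verifies Assumption 4.1.

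Assumption 3.1 and (3.3) were checked after (3.4). Finally, a stable Gaussian autoregression converges in total variation from every initial state. ∎

## Appendix D Proof of Theorem 5.1

Under (5.1), $q_\beta(\cdot,z)$ is strictly decreasing, so $c_\beta$ is strictly increasing in $y$. Define

$$\xi(y,z)=y\,c_\beta(y,z)^{-\gamma},\qquad\eta(y,z)=k_\beta(y,z)\,c_\beta(y,z)^{-\gamma}.$$

The budget constraint and the Euler equation become

$$\xi=\eta+c_\beta^{1-\gamma},\qquad\eta(y_0,z)=\alpha\beta E_z\xi(y_1,z_1).\tag{D.1}$$

### D.1 Proof of Part (i)

The economy is tight by Theorem 3.1, so it suffices to verify (4.2). Relaxing the constraints to $c+k\le y$ and $y'\le Ak^\alpha$ does not change the value.

If $\gamma<1$, measure every quantity $x$ by $x^{1-\gamma}$. If $\gamma\ge1$, measure it by $\ln x$. In either case the relaxed constraints define a convex set, and utility is concave in the new variable. So $v^\beta$ is concave in the new variable, which means that $y^{\min\{\gamma,1\}}v_1^\beta(y,z)$ is decreasing in $y$.

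For $\gamma\le1$, this says that $y/c_\beta$, and hence $k_\beta/y$, is decreasing in $y$. The logarithmic distance between two output paths is then multiplied by at most $\alpha$ each period, which gives (4.2).

Now let $1<\gamma\le\gamma^*$. Then $\xi$ is decreasing in $y$. By (D.1), $\eta$ is decreasing, so $\xi$ is strictly decreasing, and then so is $\eta$. Fix $z$ and $y<\tilde y$, and mark quantities at $\tilde y$ by tildes. Put

$$r=\frac{\eta-\tilde\eta}{\xi-\tilde\xi}\in(0,1),\qquad N=\frac{\ln(\tilde y/y)}{\ln(\tilde k/k)}.$$

**Lemma D.1.** *There is $\nu>0$, depending only on $\alpha,\beta,\gamma$, such that $r<\alpha\beta(N/\alpha)^\nu$.*

*Proof.* For $x\in(1/\gamma,1]$, let

$$\psi(x)=\Big(\frac{\sqrt{\gamma x}-1}{\sqrt\gamma-\sqrt x}\Big)^2,\qquad\text{so that}\qquad\frac{d\ln\psi}{d\ln x}=\frac{\gamma-1}{\gamma+1-\sqrt\gamma\,(\sqrt x+1/\sqrt x)}.$$

Thus $\psi$ increases from $0$ to $1$, and $\ln\psi$ is concave in $\ln x$. We claim that, for some $\nu>0$,

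$$\psi(x)\le\alpha\beta(x/\alpha)^\nu\qquad\text{on }(1/\gamma,1].\tag{D.2}$$

If $\alpha>1/\gamma$, the inequality $\gamma\le\gamma^*$ is equivalent to $\psi(\alpha)\le\alpha\beta$. Take $\nu$ to be the logarithmic derivative of $\psi$ at $\alpha$. If $\alpha\le1/\gamma$, let $\psi(x_0)=\alpha\beta$, and take $\nu$ so large that $\alpha\beta(x_0/\alpha)^\nu\ge1$. In both cases (D.2) holds.

If $N\ge1$, the lemma follows from $r<1=\psi(1)$ and (D.2). Suppose $N<1$, and put $a=\tilde c/c$, $b=\tilde k/k$, and $g=\tilde y/y$. The number $g$ is a weighted average of $a$ and $b$, and $\tilde\eta<\eta$. Hence

$$1<a<g<b<a^\gamma,\qquad k/y=(g-a)/(b-a).$$

Let $\mu=\ln a/\ln b\in(1/\gamma,N)$ and $l=\frac12\ln b$. Then

$$r=\frac{(g-a)(a^\gamma-b)}{(b-a)(a^\gamma-g)}=\frac{\sinh((N-\mu)l)}{\sinh((1-\mu)l)}\cdot\frac{\sinh((\gamma\mu-1)l)}{\sinh((\gamma\mu-N)l)}.$$

Since $(\sinh x)/x$ is strictly increasing for $x>0$,

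$$r<\frac{(N-\mu)(\gamma\mu-1)}{(1-\mu)(\gamma\mu-N)}=\frac{\gamma N+1-X}{\gamma+N-X},\qquad X\equiv\gamma\mu+\frac N\mu\ge2\sqrt{\gamma N}.$$

The last fraction is decreasing in $X<\gamma+N$, because $\gamma N+1<\gamma+N$. At $X=2\sqrt{\gamma N}$ it equals $\psi(N)$. Now apply (D.2). ∎

Let $V(y,\tilde y,z)=(\xi-\tilde\xi)[\ln(\tilde y/y)]^\nu>0$. Next period's logarithmic distance is $\alpha\ln(\tilde k/k)$, whatever the shock. By (D.1), the expected next value of $V$ is therefore $V-\ell$, where

$$\ell=V\Big[1-\frac r{\alpha\beta}\Big(\frac\alpha N\Big)^\nu\Big].$$

The function $\ell$ is continuous in $(y,\tilde y)$, and strictly positive by Lemma D.1. Along two optimal paths from $y_0<\tilde y_0$,

$$E_z\sum_t\ell(y_t,\tilde y_t,z_t)\le V(y_0,\tilde y_0,z)<\infty.$$

So $\ell(y_t,\tilde y_t,z_t)\to0$ almost surely.

Let $S_\epsilon=\{(y,\tilde y):\epsilon\le y,\ y+\epsilon\le\tilde y\le1/\epsilon\}$. The minimum of $\ell(\cdot,\cdot,z_t)$ on this compact set is strictly positive, and its law does not depend on $t$. Hence $P((y_t,\tilde y_t)\in S_\epsilon)\to0$ for every small $\epsilon>0$. By tightness, $\tilde y_t-y_t\to0$ in probability, which gives (4.2). ∎

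### D.2 Proof of Part (ii)

*Step 1: the economy.* The construction has three parameters, $n\in\mathbb N$ and $\bar s,\tau\in(0,1)$, to be chosen in that order. Let $Z=\{0,1,\dots,n+2\}$ and

$$\Pi(0,0)=1-p,\quad\Pi(0,1)=p,\quad\Pi(j,j+1)=1\ \ (1\le j\le n+1),\quad\Pi(n+2,0)=1.$$

This chain is irreducible and aperiodic for $p\in(0,1)$, and $\pi(0)=1/(1+(n+2)p)$.

We first specify a plan $\hat c(j),\hat k(j)>0$, with $\hat y(j)=\hat c(j)+\hat k(j)$. Since $\gamma\ne1$, this is equivalent to specifying

$$s_j=\hat k(j)/\hat y(j)\in(0,1),\qquad\xi_j=\hat y(j)\hat c(j)^{-\gamma}>0.$$

- In state $0$, set $s_0=\alpha\sqrt\beta$ and $\xi_0=1$.
- In state $n+2$, set $\hat k(n+2)=\hat k(0)$, and define $\hat c(n+2)$ by $\hat k(0)\hat c(n+2)^{-\gamma}=\alpha\beta$.
- Set $s_1=\dots=s_n=\bar s$ and $s_{n+1}=\tau$. For $j=n+1,\dots,1$, put $\xi_j=\alpha\beta\xi_{j+1}/s_j$.

Finally, let $p=(\beta^{-1/2}-1)/(\xi_1-1)$. As $\tau\downarrow0$, we have $\xi_1\to\infty$ and $p\downarrow0$. By construction,

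$$s_j\xi_j=\alpha\beta\sum_i\Pi(j,i)\xi_i\qquad\text{for all }j.\tag{D.3}$$

Define $A(i)=\hat y(i)/\hat k(j)^\alpha$, where $\Pi(j,i)>0$. This is unambiguous: only state $0$ has two predecessors, and both have the same $\hat k$. All our standing assumptions hold because $A$ takes finitely many positive values.

The plan $c_t=\hat c(z_t)$, $k_{t+1}=\hat k(z_t)$ is feasible from $\hat y(z_0)$, and (D.3) is its Euler equation. By concavity, the expected gain of any other feasible plan up to date $T$ is at most $\beta^TE_z[u'(c_T)k_{T+1}]$, which tends to zero. So the plan is optimal, and $k_\beta(\hat y(j),j)=\hat k(j)$.

*Step 2: elasticities.* In state $j$, for $y\ne\hat y(j)$, let $\Delta y,\Delta c,\Delta k$ be the logarithmic deviations of output and the optimal choices from the plan. They are nonzero and have the same sign. As $y\to\hat y(j)$,

$$\Delta y=(s_j+o(1))\Delta k+(1-s_j+o(1))\Delta c.\tag{D.4}$$

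Let $\mu_j=\limsup\Delta c/\Delta k$ and $e_j=\limsup\Delta c/\Delta y$. By (D.4), $e_j\le1/(1-s_j)$.

The matrix $Q(j,i)=\alpha\beta\Pi(j,i)\xi_i/(s_j\xi_j)$ is stochastic by (D.3), and $Q(0,0)=(1-p)\sqrt\beta$. Let $\Delta c_i$ be next period's consumption deviation in state $i$. The Euler equation reads

$$\exp\big(-\gamma\Delta c+(1-\alpha)\Delta k\big)=\sum_iQ(j,i)\exp(-\gamma\Delta c_i).$$

Next period's output deviation is $\alpha\Delta k$. Taking logarithms, dividing by $\Delta k$, and passing to upper limits shows that each $\mu_j$ is finite. With (D.4), it gives

$$\mu_j\le\frac{1-\alpha}\gamma+\alpha\sum_iQ(j,i)e_i,\qquad e_j=\frac{\mu_j}{s_j+(1-s_j)\mu_j}.\tag{D.5}$$

Since $e_j\le\max\{\mu_j,1\}$ and $\gamma>1$, (D.5) implies $\mu_j\le1$ and $e_j\le1$ for all $j$.

*Step 3: the parameters.* Define

$$\Psi(\mu;q,\epsilon)=\frac{1-\alpha}\gamma+\frac{\alpha q\mu}{s_0+(1-s_0)\mu}+\alpha(1-q)\Big(\frac1\gamma+\epsilon\Big).$$

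Let $\mu^\dagger=\alpha(1-\sqrt\beta)/(1-\alpha\sqrt\beta)$, so that $s_0+(1-s_0)\mu^\dagger=\alpha$. Then

$$\Psi(\mu^\dagger;\sqrt\beta,0)=\frac{1-\alpha\sqrt\beta}\gamma+\sqrt\beta\,\mu^\dagger<\mu^\dagger,$$

where the inequality is equivalent to $\gamma>\gamma^*$. By continuity, fix $\epsilon>0$ and $\bar\mu\in(0,\mu^\dagger)$ such that $\Psi(\bar\mu;q,\epsilon)<\bar\mu$ for all $q$ near $\sqrt\beta$. Put

$$\lambda_0=\frac\alpha{s_0+(1-s_0)\bar\mu}>1,\qquad\lambda_j=\frac\alpha2\quad(j\ne0).$$

For $1\le j\le n$, (D.5) gives $e_j\le[(1-\alpha)/\gamma+\alpha e_{j+1}]/\bar s$. Since $e_{n+1}\le1$, it follows that

$$e_1\le\bar s^{-n}(1/\gamma+\alpha^n).$$

Choose $n$ large, and then $\bar s$ near one, so that this bound is at most $1/\gamma+\epsilon$. These choices do not depend on $\tau$. Now choose $\tau$ so small that $p\in(0,1)$ and

$$\Psi(\bar\mu;Q(0,0),\epsilon)<\bar\mu,\qquad\sum_j\pi(j)\ln\lambda_j>0.\tag{D.6}$$

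By (D.5), $\mu_0\le\Psi(\mu_0;Q(0,0),\epsilon)$. As $\Psi(\mu;q,\epsilon)/\mu$ is decreasing in $\mu$, we obtain $\mu_0<\bar\mu$. By (D.4), in every state $j$,

$$\liminf_{y\to\hat y(j)}\frac{\alpha\Delta k}{\Delta y}=\frac\alpha{s_j+(1-s_j)\mu_j}>\lambda_j.\tag{D.7}$$

*Step 4: three invariant distributions.* Let $D_t=\ln(y_t/\hat y(z_t))$. Its sign never changes. By (D.7) and monotonicity of the policy, there is $\epsilon_0>0$ such that

$$|D_{t+1}|\ge\lambda_{z_t}\min\{|D_t|,\epsilon_0\}.$$

Start from $D_0=\epsilon_0$. By induction, for $t\ge1$,

$$D_t\ge\epsilon_0\inf_{-\infty<s<t}\ \prod_{i=s}^{t-1}\lambda_{z_i}.$$

The right side is strictly positive by (D.6) and the ergodic theorem, and its law does not depend on $t$. Together with Theorem 3.1, this shows that the laws of $(y_t,z_t)$ are tight in the open invariant set $\{(y,j):y>\hat y(j)\}$.

The transition kernel is Feller, because $Z$ is finite and the policy is continuous. Any weak limit point of the time averages of these laws is therefore an invariant distribution concentrated on that set. Starting from $D_0=-\epsilon_0$ gives another, concentrated on $\{(y,j):0<y<\hat y(j)\}$. The law of $(\hat y(z_0),z_0)$ is a third. ∎
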